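\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcs}{m_{\mathtt{cs}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

\title{A Short Error Analysis of Random Features\\ for the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) of a deep ReLU network can be approximated by combining arc-cosine random features with a tensor sketch. Han, Avron, Shoham, Kim and Shin proved an error bound for this construction at every depth, building on two earlier results about wide random networks. We give a short proof that needs neither result. It measures cosine distances in relative error, which the arc-cosine maps cannot amplify because they are concave. One induction with one accuracy parameter then suffices, and the only concentration tools are the inequalities of Bernstein and Chebyshev. The proof also gives a stronger theorem: at depth $L$, the number of ReLU features drops from order $L^6/\eps^4$ to order $L^2/\eps^2$, up to the same logarithmic factor.
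\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) describes the training of infinitely wide neural networks \citep{jacot,arora}. Learning with the exact kernel is expensive on large datasets, so one would like a low-dimensional feature map whose inner products approximate it. \citet{han} constructed such a map for fully-connected ReLU networks. They start from the tensor product features of \citet{bietti}, insert the random features of \citet{cho}, and compress each tensor product by {\sc TensorSketch}. Their main error bound, Theorem~1 of their paper, shows that a dimension polynomial in the depth $L$ is enough.

The difficulty is that the NTK recursion contains $\arccos$, which has infinite slope at $1$. An additive error $\alpha$ in a cosine can become an error of order $\sqrt{\alpha}$ in the angle. The original proof therefore works at two scales. It invokes Corollary~16 of \citet{daniely} to control the inner products throughout a deep random network to accuracy of order $\eps^2/L^2$. It then invokes Lemma~E.5 of \citet{arora} to obtain accuracy of order $\eps/L$ for the derivative kernel. After adding the sketching error, it solves and estimates an expanding recurrence.

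In this paper, we remove these steps by following the cosine distance $1-\cos\theta$ in \emph{relative} error. In this variable both arc-cosine maps are concave on the relevant range and vanish at zero, so neither increases a relative error. The infinite slope plays no role. Moreover, a layer that receives an angle $\theta$ multiplies the previous kernel by $1-q$, where $q=\theta/\pi$, and the error caused by the angle is now proportional to $q$. These two effects combine into a convex combination, so there is no recurrence to solve. We use no earlier result on the concentration of deep networks, and we prove the sketching estimate as well.

\medskip\noindent
{\bf Related works.}
The closest analyses are that of \citet{han} and its conference version \citep[Theorem~2]{zandieh}, which changes the sketch and keeps the $L^6/\eps^4$ requirement. From \citet{han} we retain the induction over layers for three pairs of inputs, and the separation of the ReLU, step and sketching errors.

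It is known that a random ReLU layer perturbs small angles very little. \citet{buchanan} use this in a martingale analysis of the gradient kernel of a finite network. For the same purpose, \citet{terjek} concentrate norms and proxies of cosine distances, and combine them by the law of cosines. \citet{matzberger} use the fact that the difference of the output lengths of two nearby inputs is more concentrated than either length. Lemma~\ref{lem:relu} is a one-layer form of these ideas, which we do not claim as new. That concave maps do not expand relative error is also classical, and is usually phrased in the metric of \citet{thompson}. Lemma~\ref{lem:sketch} is the known variance bound for {\sc TensorSketch} \citep{avron,pham}, and we prove it by the reduction to fourth moments found in \citet{pham}. Our contribution is the way these elementary facts, together with the convex combination, replace the two-scale analysis.

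\section{Preliminaries}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm and $c$ for a positive absolute constant that may change between occurrences. The functions $\mathrm{ReLU}(t)=\max(t,0)$ and $\mathrm{Step}(t)=\mathbf{1}[t>0]$ act entrywise. The cosine distance of two nonzero vectors is
\[
D(u,v):=1-\frac{\inner{u,v}}{\norm{u}\norm{v}}\in[0,2].
\]
For $s,t\ge0$, the relation $s\approx_\tau t$ means $e^{-\tau}t\le s\le e^{\tau}t$. The subscripts add when such relations are chained.

\subsection{The ReLU NTK in Terms of Cosine Distances}

Let $f(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$, and for $t\in[0,2]$ put
\[
g(t):=1-f(1-t),\qquad q(t):=\tfrac1\pi\arccos(1-t)\in[0,1].
\]
For unit vectors $y,z$, the NTK of the network with $L$ hidden layers is $K^{(L)}_{\mathrm{NTK}}(y,z)=K_L$, where $D_0=D(y,z)$, $K_0=\inner{y,z}$ and
\begin{equation}\label{eq:ntk}
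D_\ell=g(D_{\ell-1}),\qquad K_\ell=(1-D_\ell)+\big(1-q(D_{\ell-1})\big)K_{\ell-1}.
\end{equation}
This is the usual recursion \citep[Section~2.1]{han}, with the Gaussian process kernel written as $1-D_\ell$.

We have $g(0)=q(0)=0$, $g(2)=1$ and
\[
g'(t)=1-q(t),\qquad q'(t)=\frac{1}{\pi\sqrt{t(2-t)}}.
\]
Thus both functions are increasing, $g$ is concave on $[0,2]$, and $q$ is concave on $[0,1]$. In particular $t/2\le g(t)\le1$, and $\abs{K_\ell}\le\ell+1$. Any increasing concave function $h$ with $h(0)=0$ satisfies $h(t)\le h(s)\le\frac st h(t)$ for $0<t\le s$. Therefore
\begin{equation}\label{eq:concave}
s\approx_\tau t\quad\Longrightarrow\quad
\begin{cases}
g(s)\approx_\tau g(t)&\text{if }s,t\in[0,2],\\
q(s)\approx_\tau q(t)&\text{if }s,t\in[0,1].
\end{cases}
\end{equation}

\subsection{Arc-cosine Features and Bernstein's Inequality}

Let $W$ and $W'$ have independent standard Gaussian entries, with $m_0$ and $m_1$ rows respectively, and define
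\[
\phi_0(u):=\sqrt{2/m_0}\ \mathrm{Step}(Wu),\qquad
\phi_1(u):=\sqrt{2/m_1}\ \mathrm{ReLU}(W'u).
\]
For nonzero $u,v$, the Gaussian integrals of \citet{cho} read
\begin{equation}\label{eq:means}
\E\inner{\phi_0(u),\phi_0(v)}=1-q(D(u,v)),\qquad
\E\inner{\phi_1(u),\phi_1(v)}=\norm{u}\norm{v}\big(1-g(D(u,v))\big).
\end{equation}

We use Bernstein's inequality in the following form \citep[Lemma~2.7.7, Exercise~2.7.10 and Corollary~2.8.3]{vershynin}. Let $\norm{X}_{\psi_2}:=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. If $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with $\norm{X}_{\psi_2}\le\alpha$ and $\norm{Y}_{\psi_2}\le\beta$, then
\begin{equation}\label{eq:bernstein}
\Pr\left(\Big|\frac1m\sum_{i=1}^mX_iY_i-\E[XY]\Big|>t\alpha\beta\right)\le2e^{-cmt^2}
\qquad\text{for }0<t\le1.
\end{equation}

\subsection{The {\sc TensorSketch} Transform}

Take uniform pairwise independent hash functions $h_1,h_2$ into $\mathbb{Z}/\mcs\mathbb{Z}$ and uniform $4$-wise independent sign functions $s_1,s_2$, the four functions being mutually independent. For $I=(i,j)$, put $H(I)=h_1(i)+h_2(j)$ and $S(I)=s_1(i)s_2(j)$. The sketch of a tensor $Z$ is the vector $\mathcal{T}(Z)\in\R^{\mcs}$ with entries
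\[
[\mathcal{T}(Z)]_k:=\sum_{I:\,H(I)=k}S(I)Z_I .
\]
The vector $\mathcal{T}(a\otimes b)$ is the cyclic convolution of two {\sc CountSketch}es, one of $a$ and one of $b$. \citet{han} compute it by the Fast Fourier Transform.

\section{Error Bound for NTK Random Features via Concavity}

Algorithm~1 of \citet{han} starts from $\Phi^{(0)}(x)=\Psi^{(0)}(x)=x$. For $\ell=1,\dots,L$, it draws fresh independent maps $\phi_0,\phi_1,\mathcal{T}$, shared by all inputs, and sets
\begin{align*}
\Lambda^{(\ell)}(x)&=\phi_0\big(\Psi^{(\ell-1)}(x)\big),&
\Gamma^{(\ell)}(x)&=\mathcal{T}\big(\Lambda^{(\ell)}(x)\otimes\Phi^{(\ell-1)}(x)\big),\\
\Psi^{(\ell)}(x)&=\phi_1\big(\Psi^{(\ell-1)}(x)\big),&
\Phi^{(\ell)}(x)&=\big[\Psi^{(\ell)}(x),\ \Gamma^{(\ell)}(x)\big].
\end{align*}
Its output is $\Phi^{(L)}(x)\in\R^{m_1+\mcs}$. We prove the following guarantee for this unchanged algorithm.

\begin{theorem}\label{thm:main}
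There is an absolute constant $C$ with the following property. Let $x,x'\in\R^d$ be unit vectors, $L\ge1$ and $\eps,\delta\in(0,1)$. If
\[
m_0,\ m_1\ge C\,\frac{L^2}{\eps^2}\log\frac{2L}{\delta}
\qquad\text{and}\qquad
\mcs\ge C\,\frac{L^3}{\eps^2\delta},
\]
then
\[
\Pr\left(\abs{\inner{\Phi^{(L)}(x),\Phi^{(L)}(x')}-K^{(L)}_{\mathrm{NTK}}(x,x')}\le L\eps\right)\ge1-\delta .
\]
\end{theorem}

Appendix~\ref{app:theorem} contains the proof, and Appendix~\ref{app:lemmas} proves the two lemmas it uses.

Theorem~\ref{thm:main} implies Theorem~1 of \citet{han}. That theorem asks for the same orders of $m_0$ and $\mcs$, assumes in addition that $\eps<1/L$ and $m_1\ge C_1L^6\eps^{-4}\log(L/\delta)$, and allows the larger error $L\eps(1+\eps/2)^2+\eps$. The requirement on $m_1$ is thus reduced by a factor of order $L^4/\eps^2$.

Two conventions in this comparison deserve mention. First, \citet{han} describe pairwise independent signs in their preliminaries, but their proof assumes $4$-wise independent signs (their Lemma~5), as we do. Second, they write $\log(L/\delta)$ where we write $\log(2L/\delta)$. The two agree within a factor of $2$ unless $L=1$ and $\delta>1/2$. In that case their statement, which chooses the constants after $\delta$, still follows from ours. Appendix~\ref{app:hyp} shows that pairwise independent signs do not suffice, and that $\log(L/\delta)$ does not suffice with absolute constants.

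\section{Conclusion}

The error bound for NTK random features follows from a one-layer concentration estimate, the variance of the sketch, and the concavity of the two arc-cosine maps. Working in relative error avoids the square-root loss at $\arccos$, which makes the proof shorter and the feature dimension smaller. The spectral bound of \citet{han} for $L=1$ is a separate result and is not treated here.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang.
On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.

\bibitem[Avron et~al.(2014)]{avron}
H.~Avron, H.~Nguyen and D.~Woodruff.
Subspace embeddings for the polynomial kernel. \emph{NeurIPS}, 2014.

\bibitem[Bietti and Mairal(2019)]{bietti}
A.~Bietti and J.~Mairal.
On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.

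\bibitem[Buchanan et~al.(2021)]{buchanan}
S.~Buchanan, D.~Gilboa and J.~Wright.
Deep networks and the multiple manifold problem. \emph{ICLR}, 2021. arXiv:2008.11245.

\bibitem[Cho and Saul(2009)]{cho}
Y.~Cho and L.~Saul.
Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig and Y.~Singer.
Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem[Han et~al.(2021)]{han}
I.~Han, H.~Avron, N.~Shoham, C.~Kim and J.~Shin.
Random features for the neural tangent kernel. arXiv:2104.01351, 2021.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[Matzberger and Prochno(2026)]{matzberger}
S.~Matzberger and J.~Prochno.
The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

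\bibitem[Pham and Pagh(2025)]{pham}
N.~Pham and R.~Pagh.
Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025. Preliminary version in \emph{KDD}, 2013.

\bibitem[Terj\'ek and Gonz\'alez-S\'anchez(2025)]{terjek}
D.~Terj\'ek and D.~Gonz\'alez-S\'anchez.
MLPs at the EOC: Concentration of the NTK. arXiv:2501.14724, 2025.

\bibitem[Thompson(1963)]{thompson}
A.~C. Thompson.
On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.}, 14:438--443, 1963.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\bibitem[Zandieh et~al.(2021)]{zandieh}
A.~Zandieh, I.~Han, H.~Avron, N.~Shoham, C.~Kim and J.~Shin.
Scaling neural tangent kernels via sketching and random features. \emph{NeurIPS}, 2021. arXiv:2106.07880.

\end{thebibliography}

\appendix

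\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We need two facts, each about a single layer applied to fixed vectors.

\begin{lemma}\label{lem:relu}
Let $u,v\ne0$ and $0<\eta\le1/10$, and put $a=\phi_1(u)$, $b=\phi_1(v)$. With probability at least $1-8e^{-cm_1\eta^2}$,
\[
\norm{a}\norm{b}\approx_{4\eta}\norm{u}\norm{v}
\qquad\text{and}\qquad
D(a,b)\approx_{4\eta}g(D(u,v)).
\]
\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $a,a'\in\R^{d_1}$, $b,b'\in\R^{d_2}$ and $\eta>0$. With probability at least $1-9/(\mcs\eta^2)$,
\[
\abs{\inner{\mathcal{T}(a\otimes b),\mathcal{T}(a'\otimes b')}-\inner{a,a'}\inner{b,b'}}
\le\eta\norm{a}\norm{a'}\norm{b}\norm{b'}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=\eps/(40L)$, so that $e^{4L\eta}-1\le\eps/9$. For each of the three pairs $(y,z)\in\{(x,x'),(x,x),(x',x')\}$, define $D_\ell,K_\ell$ by \eqref{eq:ntk} and put
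\[
N_\ell=\|\Psi^{(\ell)}(y)\|\,\|\Psi^{(\ell)}(z)\|,\qquad
\widehat D_\ell=D\big(\Psi^{(\ell)}(y),\Psi^{(\ell)}(z)\big),\qquad
\widehat K_\ell=\langle\Phi^{(\ell)}(y),\Phi^{(\ell)}(z)\rangle.
\]
Let $\mathcal{E}_\ell$ be the event that, for all three pairs,
\begin{equation}\label{eq:invariant}
N_\ell\approx_{4\ell\eta}1,\qquad
\widehat D_\ell\approx_{4\ell\eta}D_\ell,\qquad
|\widehat K_\ell-K_\ell|\le(L+\ell)\,\frac{\eps}{2}.
\end{equation}
The first relation ensures that $\widehat D_\ell$ is defined. The event $\mathcal{E}_0$ always holds, and $\mathcal{E}_L$ gives the required error bound. It is therefore enough to show that $\Pr(\mathcal{E}_\ell\mid\mathcal{E}_{\ell-1})\ge1-\delta/L$ for $1\le\ell\le L$.

\medskip\noindent
\emph{Sampling one layer.}
Fix an outcome of the first $\ell-1$ layers in $\mathcal{E}_{\ell-1}$. For each pair, abbreviate $q=q(D_{\ell-1})$ and $\widehat q=q(\widehat D_{\ell-1})$. Apply Lemma~\ref{lem:relu} to $\Psi^{(\ell-1)}(y)$ and $\Psi^{(\ell-1)}(z)$. Apply \eqref{eq:means} and \eqref{eq:bernstein} to the step features, which are bounded, to get
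\begin{equation}\label{eq:step}
\big|\langle\Lambda^{(\ell)}(y),\Lambda^{(\ell)}(z)\rangle-(1-\widehat q\,)\big|\le\eta .
\end{equation}
Finally, conditionally on $\Lambda^{(\ell)}$, apply Lemma~\ref{lem:sketch} to the sketches $\Gamma^{(\ell)}(y)$ and $\Gamma^{(\ell)}(z)$. For $C$ large enough, the probability that any of these estimates fails is at most
\[
3\left(8e^{-cm_1\eta^2}+2e^{-cm_0\eta^2}+\frac{9}{\mcs\eta^2}\right)\le\frac{\delta}{L}.
\]
Assume that they all hold. The rest of the proof is deterministic.

\medskip\noindent
\emph{Norms and angles.}
Lemma~\ref{lem:relu} and \eqref{eq:concave} give the first two parts of \eqref{eq:invariant}:
\[
N_\ell\approx_{4\eta}N_{\ell-1}\approx_{4(\ell-1)\eta}1,\qquad
\widehat D_\ell\approx_{4\eta}g(\widehat D_{\ell-1})\approx_{4(\ell-1)\eta}g(D_{\ell-1})=D_\ell .
\]
We also have
\begin{equation}\label{eq:angle}
|\widehat q-q|\le q\,\eps/9 .
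\end{equation}
Indeed, $\widehat q=q$ if $\ell=1$. If $\ell\ge2$, then $D_{\ell-1}\le1$ because $g\le1$, and $\widehat D_{\ell-1}\le1$ because ReLU features are nonnegative. So \eqref{eq:concave} gives $\widehat q\approx_{4L\eta}q$.

\medskip\noindent
\emph{The kernel.}
On $\mathcal{E}_{\ell-1}$ we have $|\widehat K_{\ell-1}|\le\ell+L\eps\le2L$ for all three pairs. For the two diagonal pairs, this and \eqref{eq:step} show that $\|\Phi^{(\ell-1)}\|^2\le2L$ and $\|\Lambda^{(\ell)}\|^2\le1+\eta$ at both $x$ and $x'$. Lemma~\ref{lem:sketch} and \eqref{eq:step} now yield
\[
\big|\langle\Gamma^{(\ell)}(y),\Gamma^{(\ell)}(z)\rangle-(1-\widehat q\,)\widehat K_{\ell-1}\big|
\le2L\eta(1+\eta)+2L\eta\le\eps/8 .
\]
Since $\langle\Psi^{(\ell)}(y),\Psi^{(\ell)}(z)\rangle=N_\ell(1-\widehat D_\ell)$ and $D_\ell\le1$, we also have
\[
\big|\langle\Psi^{(\ell)}(y),\Psi^{(\ell)}(z)\rangle-(1-D_\ell)\big|
\le|N_\ell-1|+|\widehat D_\ell-D_\ell|\le2\eps/9 .
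\]
The two inner products sum to $\widehat K_\ell$. Subtracting \eqref{eq:ntk}, we obtain
\[
\widehat K_\ell-K_\ell=(1-q)\big(\widehat K_{\ell-1}-K_{\ell-1}\big)+(q-\widehat q\,)\widehat K_{\ell-1}+r,
\qquad|r|\le\eps/2 .
\]
By \eqref{eq:angle}, the middle term is at most $qL\eps/2$ in absolute value. Hence
\[
|\widehat K_\ell-K_\ell|
\le(1-q)\,(L+\ell-1)\frac\eps2+q\,L\frac\eps2+\frac\eps2
\le(L+\ell)\frac\eps2 ,
\]
which is the last part of \eqref{eq:invariant}.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:relu}}

Since $\phi_1$ is positively homogeneous, we may assume $\norm{u}=\norm{v}=1$. Write $t=D(u,v)$, so that $\norm{u-v}^2=2t$. For a standard Gaussian vector $w$, let $X=\sqrt2\,\mathrm{ReLU}(\inner{w,u})$ and $Y=\sqrt2\,\mathrm{ReLU}(\inner{w,v})$. The variables $X$, $Y$ and $X+Y$ have $\psi_2$-norm $O(1)$. The variable $X-Y$ has $\psi_2$-norm $O(\sqrt t)$, because $\abs{X-Y}\le\sqrt2\abs{\inner{w,u-v}}$.

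Apply \eqref{eq:bernstein} to the four products $X^2$, $Y^2$, $(X-Y)^2$ and $(X-Y)(X+Y)$. By \eqref{eq:means}, their means are $1$, $1$, $2g(t)$ and $0$. So with probability at least $1-8e^{-cm_1\eta^2}$,
\[
\norm{a}^2,\norm{b}^2\in[1-\eta,1+\eta],\qquad
\big|\norm{a-b}^2-2g(t)\big|\le\eta t,\qquad
\big|\norm{a}^2-\norm{b}^2\big|\le\eta\sqrt t .
\]
Then $\norm{a}\norm{b}\in[1-\eta,1+\eta]$, which proves the first assertion. As $\norm{a}+\norm{b}\ge1$, the last estimate gives $(\norm{a}-\norm{b})^2\le\eta^2t$. By the law of cosines,
\[
2\norm{a}\norm{b}\,D(a,b)=\norm{a-b}^2-(\norm{a}-\norm{b})^2 .
\]
The right side differs from $2g(t)$ by at most $2\eta t\le4\eta g(t)$. Consequently
\[
\frac{1-2\eta}{1+\eta}\,g(t)\le D(a,b)\le\frac{1+2\eta}{1-\eta}\,g(t),
\]
and both fractions lie in $[e^{-4\eta},e^{4\eta}]$ for $\eta\le1/10$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

By scaling, we may assume that the four vectors are unit vectors. With $Z=a\otimes b$ and $Z'=a'\otimes b'$, the error is
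\[
\xi=\sum_{I\ne J}Z_IZ'_J\,S(I)S(J)\,\mathbf{1}[H(I)=H(J)] .
\]
Expand $\E\xi^2$. By $4$-wise independence of $s_1$ and $s_2$, each product of four values of $S$ has mean $0$ or $1$. Each product of two indicators is independent of the signs and has mean at most $1/\mcs$, since $H(I)-H(J)$ is uniform for $I\ne J$. We therefore get an upper bound by replacing the entries of $Z,Z'$ by their absolute values, replacing the product of indicators by $1/\mcs$, and dropping the restriction $I\ne J$:
\[
\E\xi^2\le\frac1{\mcs}\,\E\Big[\Big(\sum_I|Z_I|S(I)\Big)^2\Big(\sum_J|Z'_J|S(J)\Big)^2\Big].
\]
The first sum is the product of the independent variables $\sum_i|a_i|s_1(i)$ and $\sum_j|b_j|s_2(j)$. Their fourth moments are $3-2\sum_ia_i^4$ and $3-2\sum_jb_j^4$, so the first sum has fourth moment at most $9$. The same holds for the second sum. The Cauchy--Schwarz inequality gives $\E\xi^2\le9/\mcs$, and Chebyshev's inequality finishes the proof. \qed

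\section{Details on the Hypotheses}\label{app:hyp}

The two examples below justify the conventions discussed after Theorem~\ref{thm:main}. They are not used in the proof. Both have $L=1$.

\medskip\noindent
{\bf Pairwise independent signs do not suffice.}
Index the $d=2^n$ coordinates by $\mathbb{F}_2^n$ and label the $\mcs=2^k$ buckets by $\mathbb{F}_2^k$. Let $h_2$ be a uniformly random affine map, and let $s_2=(-1)^{A}$ for an independent uniformly random affine functional $A$. Both are pairwise independent. The signs sum to zero in every bucket unless the linear part of $A$ lies in the row space of the linear part of $h_2$, an event of probability at most $\mcs/d$. So for $x=x'=d^{-1/2}(1,\dots,1)$ and large $d$, we have $\Gamma^{(1)}(x)=0$ with high probability. The estimate is then $\|\Psi^{(1)}(x)\|^2$, which concentrates at $1$, whereas the kernel equals $2$.

\medskip\noindent
{\bf With absolute constants, $\log(L/\delta)$ does not suffice as $\delta\to1$.}
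Let $\eps$ be small and let $1-\delta$ be a small enough constant multiple of $\eps^4$. The conditions of \citet{han} then allow $m_0=m_1=1$. Take $x,x'\in\R^2$ at angle $\pi-t$, where $t=10\eps$. The kernel is $(\sin t-2t\cos t)/\pi\in(-4\eps,-3\eps)$, and the permitted error is less than $3\eps$.

Except with probability $1/\mcs$, the sketch is exact and the estimate equals $2\,\mathrm{ReLU}(G)\,\mathrm{ReLU}(G')-2B\cos t$. Here $B\in\{0,1\}$, and $G,G'$ are jointly Gaussian and centered with $\mathrm{Var}(G+G')\le t^2$. An estimate within the permitted error lies in $(-7\eps,0)$, which forces $B=1$ and $G+G'\ge\sqrt2$. The probability of success is thus at most $e^{-1/t^2}+1/\mcs$, which is less than $1-\delta$ for small $\eps$ and large $\mcs$.

\end{document}
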